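\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title[Mammillary models via partial fractions]{Parameter identifiability of leak-free mammillary models via partial fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mammillary model describes a central compartment that exchanges material with several peripheral ones. When there is one input, one output, and no leak, such models form five families. Clemens, Martinez, Shiu, Thompson, and Warren showed which parameters can be recovered uniquely and which only up to finitely many values. Their theorem covers all parameters in four families and some parameters in the fifth, for models with at least three, four, or five compartments, depending on the family. We give a short, self-contained proof of the whole theorem. One row reduction produces all five input-output equations, and the parameters are then read off by partial fractions. No spanning forests, Vandermonde matrices, or earlier identifiability results are needed. The same tools prove the conjecture of Clemens {\em et al.}\ that the remaining parameters in the fifth family are unidentifiable.
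\end{abstract}

\maketitle

\section{Introduction}

Linear compartmental models track a substance, such as a drug or a tracer, as it moves among the parts of a system. In a {\em mammillary} model, all transfers pass through one central compartment, as when blood exchanges a drug with several tissues~\cite{godfrey}. The transfer rates are rarely measured directly, so one asks whether perfect input-output data would determine them. This is the question of {\em structural identifiability}~\cite{BA}; see~\cite{MS} for a recent survey.

Bortner {\em et al.}\ found all bidirected-tree models with one input and one output in which generic data leave only finitely many choices for the parameters~\cite{BGMSS}. For mammillary models without leaks, Clemens {\em et al.}\ refined this result to individual parameters~\cite[Theorem~3.2]{CMSTW}. They separated the parameters that are determined uniquely from the so-called SLING parameters, which are determined only up to a finite set. Table~\ref{tab:summary} displays their theorem, along with one entry that they left as a conjecture.

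\begin{table}[ht]
\centering\small
\begin{tabular}{cccccc}
\hline
(input, output) & range & global & generically global & SLING & unidentifiable\\
\hline
$(1,1)$ & $n\ge3$ & & & all & \\
$(1,2)$ & $n\ge4$ & $k_{21}$ & & the rest & \\
$(2,1)$ & $n\ge4$ & $k_{12}$ & $k_{21}$ & the rest & \\
$(2,2)$ & $n\ge4$ & $k_{12}$ & $k_{21}$ & the rest & \\
$(2,3)$ & $n\ge5$ & & & $k_{14},\dots,k_{1n}$ & the rest\\
\hline
\end{tabular}
\medskip
\caption{Identifiability of the parameters in leak-free mammillary models with $n$ compartments, where compartment $1$ is central. The last column, conjectured in~\cite{CMSTW}, is Theorem~\ref{thm:conj}. Everything else is Theorem~\ref{thm:main}.}
\label{tab:summary}
\end{table}

The proof in~\cite{CMSTW}, the only one we know of, depends on two theorems from~\cite{BGMSS}: the classification just mentioned, and a spanning-forest formula for the coefficients of input-output equations. Its longest part concerns $k_{12}$ in the model $(1,2)$. There, a second parameter vector with the same data is built by perturbing roots of a polynomial, inverting a matrix of elementary symmetric polynomials, and checking the coefficients. Two questions arise:
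\begin{enumerate}[label=({\bf Q\arabic*})]
\item Can the theorem be read directly from the compartmental matrix?
\item Is the conjectured entry of Table~\ref{tab:summary} correct?
\end{enumerate}

We answer both in the affirmative. The point is to leave the two sides of the input-output equation unexpanded. Each side is a short expression in two polynomials $Q$ and $R$, and the parameters of compartments $3,\dots,n$ are, up to sign, the poles and residues of $R/Q$. Uniqueness of partial fractions then shows that few parameter vectors fit the data. Existence of partial fractions constructs new vectors that fit.

The ingredients have a history. We are in effect computing transfer functions, as Bellman and \AA str\"om did~\cite{BA}, and our row reduction is the standard one for arrowhead matrices (see, e.g.,~\cite{OS}). Recovering mammillary parameters from roots and residues is classical when the input and output are central; see~\cite{LCD} and the related work~\cite{chau}. The result for the model $(1,1)$ is due to Cobelli, Lepschy, and Romanin Jacur~\cite{CLR}. From~\cite{CMSTW} we keep the use of symmetry, the idea of trading $k_{12}$ for another root of a polynomial known from the data, and the argument for $k_{14},\dots,k_{1n}$ in the model $(2,3)$. Several of our identities also appear there, one coefficient at a time (Remark~\ref{rem:compare}). Our contribution is to derive all five cases from one row reduction and partial fractions, and to prove the conjecture.

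Section~\ref{sec:background} fixes the definitions, Section~\ref{sec:results} contains the proofs, and Section~\ref{sec:discussion} mentions some further questions.

\section{Background}\label{sec:background}

We recall the models (Section~\ref{sec:models}), their input-output equations (Section~\ref{sec:io}), and the notions of identifiability (Section~\ref{sec:iden}). The definitions are those of~\cite{CMSTW}, specialized to the models at hand.

\subsection{Mammillary models}\label{sec:models}

Let $n\ge3$. Compartment $1$ is {\bf central}, and compartments $2,\dots,n$ are {\bf peripheral}. For each peripheral $i$, there is an edge $i\to1$ with parameter $k_{1i}$ and an edge $1\to i$ with parameter $k_{i1}$. We abbreviate
\[
a_i~:=~k_{1i}~,\qquad b_i~:=~k_{i1}~,\qquad k~:=~(a_2,b_2,\dots,a_n,b_n)\in\R^{2n-2}~.
\]
The {\bf compartmental matrix} is
\[
A~=~\begin{bmatrix}
-(b_2+\dots+b_n) & a_2 & \cdots & a_n\\
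b_2 & -a_2 & & \\
\vdots & & \ddots & \\
b_n & & & -a_n
\end{bmatrix},
\]
where blank entries are zero.

\begin{definition}
The leak-free {\bf mammillary model} $\M_n(p,q)$, with input in compartment $p$ and output in compartment $q$, is the system $\dot x=Ax+u\,e_p$, $y=x_q$. Here $u$ is the input function and $e_p$ is the $p$-th standard basis vector.
\end{definition}

After renumbering the peripheral compartments, we may and do assume that $(p,q)$ is one of $(1,1)$, $(1,2)$, $(2,1)$, $(2,2)$, and $(2,3)$.

\subsection{Input-output equations}\label{sec:io}

Let $s$ be an indeterminate, and set
\[
D(s)~:=~\det(sI-A)~,\qquad N(s)~:=~(-1)^{p+q}\det\left[(sI-A)^{p,q}\right]~,
\]
where the superscript indicates that row $p$ and column $q$ are deleted. The {\bf input-output equation} of $\M_n(p,q)$ is $D(d/dt)\,y=N(d/dt)\,u$; see~\cite[Theorem~2]{MSE}. The {\bf coefficient map} sends $k$ to the list of coefficients of $D$ and $N$. (Omitting those that do not depend on $k$, as is customary, makes no difference below.)

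We mark with a star any quantity computed from a second parameter vector $k^*$. We write $k^*\sim k$ if the coefficient map agrees at $k$ and $k^*$, that is, if $D^*=D$ and $N^*=N$. The {\bf fiber} of $k$ is the set of all $k^*\in\R^{2n-2}$ with $k^*\sim k$.

\begin{example}\label{ex:running}
For $\M_4(1,2)$ and $k=(15,2,1,5,3,4)$, we have
\[
D~=~s^4+30s^3+225s^2+336s \qquad\text{and}\qquad N~=~2s^2+8s+6~.
\]
\end{example}

\subsection{Identifiability of parameters}\label{sec:iden}

\begin{definition}\label{def:iden}
A parameter of $\M_n(p,q)$ is:
\begin{enumerate}
\item {\bf globally identifiable} if it is constant on the fiber of every $k$;
\item {\bf generically globally identifiable} if it is constant on the fiber of almost every $k$;
\item {\bf generically locally identifiable} if it takes finitely many values on the fiber of almost every $k$;
\item {\bf SLING} (a term from~\cite{sling}) if (3) holds and (2) fails; and
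\item {\bf unidentifiable} if (3) fails.
\end{enumerate}
\end{definition}

We call $k$ {\bf generic} if its coordinates are nonzero and pairwise distinct. This excludes finitely many hyperplanes, so almost every $k$ is generic. The other points in the fiber of a generic $k$ are not assumed to be generic.

\section{Results}\label{sec:results}

The following is~\cite[Theorem~3.2]{CMSTW}. Part~(4) includes the sharper assertion about $k_{12}$ from~\cite[Proposition~3.14]{CMSTW}.

\begin{theorem}[Clemens {\em et al.}]\label{thm:main}
The leak-free mammillary models satisfy the following.
\begin{enumerate}
\item In $\M_n(1,1)$ with $n\ge3$, all parameters are SLING.
\item In $\M_n(1,2)$ with $n\ge4$, the parameter $k_{21}$ is globally identifiable, and all others are SLING.
\item In $\M_n(2,1)$ with $n\ge4$, the parameter $k_{12}$ is globally identifiable, $k_{21}$ is generically globally identifiable, and all others are SLING.
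\item In $\M_n(2,2)$ with $n\ge4$, the conclusions of part (3) hold as well.
\item In $\M_n(2,3)$ with $n\ge5$, the parameters $k_{14},\dots,k_{1n}$ are SLING.
\end{enumerate}
\end{theorem}

We prove three lemmas and then take the five models in turn.

\subsection{Preliminaries}

Define
\begin{equation}\label{eq:QRP}
Q:=\prod_{i=3}^n(s+a_i)~,\qquad
R:=Q\cdot\Big(1+\sum_{i=3}^n\frac{b_i}{s+a_i}\Big)~,\qquad
P:=(s+a_2)R+b_2Q~.
\end{equation}
These are monic polynomials in $s$, of degrees $n-2$, $n-2$, and $n-1$. They satisfy
\begin{equation}\label{eq:F}
F~:=~\frac{P}{(s+a_2)Q}~=~1+\sum_{i=2}^n\frac{b_i}{s+a_i}~.
\end{equation}

\begin{lemma}[Input-output equations]\label{lem:io}
For every $k\in\R^{2n-2}$, we have $D=sP$, and $N$ is as follows:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c|c}
(p,q) & (1,1) & (1,2) & (2,1) & (2,2) & (2,3)\\ \hline
N & (s+a_2)Q & b_2Q & a_2Q & sR+b_2Q & a_2b_3\prod_{i=4}^n(s+a_i)
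\end{array}
\]
In particular, $k^*\sim k$ if and only if $P^*=P$ and $N^*=N$.
\end{lemma}

\begin{proof}
Let $v$ be the solution of $(sI-A)v=e_p$ over the field $\R(s)$. By Cramer's rule, $N=Dv_q$. For each $i\ge2$, add $a_i/(s+a_i)$ times row $i$ of this system to row $1$. This clears the first row of the matrix, except for its first entry, which becomes
\[
s+\sum_{i=2}^n\Big(b_i-\frac{a_ib_i}{s+a_i}\Big)~=~sF~.
\]
The matrix is now triangular, so $D=sF\cdot(s+a_2)Q=sP$.

The first equation now reads $sFv_1=1$ if $p=1$, and $sFv_1=a_2/(s+a_2)$ if $p=2$. Thus $Dv_1$ equals $(s+a_2)Q$ or $a_2Q$, respectively, which gives the entries $(1,1)$ and $(2,1)$. For $q\ge2$, row $q$ says that
\[
(s+a_q)\,Dv_q~=~b_q\,Dv_1+\delta_{pq}\,D~,
\]
where $\delta_{pq}$ is the Kronecker delta. The entries $(1,2)$ and $(2,3)$ follow at once. For $(2,2)$, the right-hand side is $a_2b_2Q+sP=(s+a_2)(sR+b_2Q)$.
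\end{proof}

\begin{lemma}[Partial fractions]\label{lem:pf}
Let $S=\prod_{i=1}^m(s+\alpha_i)$, where the $\alpha_i$ are distinct real numbers, and let $T\in\R[s]$ be monic of degree $m$. Then there are unique real numbers $\beta_i$ such that
\[
\frac TS~=~1+\sum_{i=1}^m\frac{\beta_i}{s+\alpha_i}~,
\qquad\text{namely,}\qquad
\beta_i~=~\frac{T(-\alpha_i)}{\prod_{j\ne i}(\alpha_j-\alpha_i)}~.
\]
\end{lemma}

\begin{proof}
After multiplication by $S$, both sides of the first equation are monic polynomials of degree $m$. They are therefore equal if and only if they agree at the $m$ points $-\alpha_i$, and this is the second equation.
\end{proof}

The polynomial $Q$ determines $a_3,\dots,a_n$ up to order. If these are distinct and an order is chosen, then Lemma~\ref{lem:pf}, applied to $R/Q$, determines $b_3,\dots,b_n$. Hence:
\begin{equation}\label{eq:finite}
\parbox{0.8\textwidth}{\em A quadruple $(a_2,b_2,Q,R)$ in which $Q$ has distinct roots comes from only finitely many parameter vectors.}
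\end{equation}

\begin{lemma}[Symmetry]\label{lem:sym}
If $i$ and $j$ are distinct peripheral compartments outside $\{p,q\}$, then neither $a_i$ nor $b_i$ is generically globally identifiable.
\end{lemma}

\begin{proof}
By~\eqref{eq:QRP}, \eqref{eq:F}, and Lemma~\ref{lem:io}, exchanging $(a_i,b_i)$ with $(a_j,b_j)$ preserves $P$ and $N$. At every generic $k$, this exchange alters both $a_i$ and $b_i$.
\end{proof}

For $n$ in the stated ranges, Lemma~\ref{lem:sym} applies to every parameter that Theorem~\ref{thm:main} asserts to be SLING, except for $a_2$ in $\M_n(1,2)$. With that one exception, then, it is enough to show that these parameters take finitely many values on the fiber of a generic $k$.

\subsection{Identifiability of \texorpdfstring{$\M_n(1,1)$}{Mn(1,1)}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $k$ be generic. The polynomial $N=\prod_{i=2}^n(s+a_i)$ determines the distinct numbers $a_2,\dots,a_n$ up to order. For each order, Lemma~\ref{lem:pf}, applied to $P/N=F$, determines $b_2,\dots,b_n$. So the fiber of $k$ is finite, and Lemma~\ref{lem:sym} completes the proof.
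\end{proof}

\subsection{Identifiability of \texorpdfstring{$\M_n(1,2)$}{Mn(1,2)}}

In this model, the data reveal the product $(s+a_2)R$, but not which of its linear factors is $s+a_2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
We have $N=b_2Q$ and $P-N=(s+a_2)R$. Thus $b_2$ is the coefficient of $s^{n-2}$ in $N$, and so is globally identifiable. Moreover, if $k$ is generic, then $k^*\sim k$ if and only if
\begin{equation}\label{eq:12}
b_2^*=b_2~,\qquad Q^*=Q~,\qquad (s+a_2^*)R^*=(s+a_2)R~.
\end{equation}
The last equation allows at most $n-1$ values of $a_2^*$, and each of them determines $R^*$. By~\eqref{eq:finite}, the fiber of $k$ is finite.

In view of Lemma~\ref{lem:sym}, it remains to show that $a_2$ is not generically globally identifiable. Let $k$ be generic, with positive coordinates and with $R(-a_2)\ne0$. Such vectors form an open set, which is nonempty because $R$ does not depend on $a_2$. Put $\mu:=\max(a_3,\dots,a_n)$. The function
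\[
\frac RQ~=~1+\sum_{i=3}^n\frac{b_i}{s+a_i}
\]
is continuous on $(-\infty,-\mu)$, with limit $1$ at the left end and $-\infty$ at the right end. So $R$ has a real root $-r$, and $r\ne a_2$.

Define $k^*$ as follows. Keep $b_2$ and $a_3,\dots,a_n$, and set $a_2^*:=r$. Use Lemma~\ref{lem:pf} to choose $b_3^*,\dots,b_n^*$ so that $R^*$ is the monic polynomial $(s+a_2)R/(s+r)$. Then~\eqref{eq:12} holds and $a_2^*\ne a_2$. Hence $a_2$ is nonconstant on the fiber of every $k$ in a set of positive measure.
\end{proof}

\begin{example}[Example~\ref{ex:running}, continued]
For $k=(15,2,1,5,3,4)$, we have $Q=(s+1)(s+3)$ and $R=(s+2)(s+11)$. Trading $a_2=15$ for $r=11$ gives
\[
\frac{R^*}{Q}~=~\frac{(s+2)(s+15)}{(s+1)(s+3)}~=~1+\frac7{s+1}+\frac6{s+3}~.
\]
So $k^*=(11,2,1,7,3,6)$ has the same input-output equation as $k$.
\end{example}

\subsection{Identifiability of \texorpdfstring{$\M_n(2,1)$}{Mn(2,1)}}

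\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
The parameter $a_2$ is the coefficient of $s^{n-2}$ in $N=a_2Q$, and so is globally identifiable. Let $k$ be generic, so that $a_2\ne0$ and $Q(-a_2)\ne0$. The formulas
\[
Q=\frac N{a_2}~,\qquad b_2=\frac{P(-a_2)}{Q(-a_2)}~,\qquad R=\frac{P-b_2Q}{s+a_2}~,
\]
of which the last two come from~\eqref{eq:QRP}, show in turn that $Q$, $b_2$, and $R$ are constant on the fiber of $k$. Thus $b_2$ is generically globally identifiable, and the fiber is finite by~\eqref{eq:finite}. Now apply Lemma~\ref{lem:sym}.
\end{proof}

\subsection{Identifiability of \texorpdfstring{$\M_n(2,2)$}{Mn(2,2)}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(4)]
In this model,
\[
P-N~=~a_2R\qquad\text{and}\qquad N-sR~=~b_2Q~.
\]
So $a_2$ is the coefficient of $s^{n-2}$ in $P-N$, and is globally identifiable. Let $k$ be generic, so that $a_2$ and $b_2$ are nonzero. By the first equation, $R$ is constant on the fiber of $k$. By the second, so are $b_2$ and the monic polynomial $Q$. Thus $b_2$ is generically globally identifiable, and the fiber is finite by~\eqref{eq:finite}. Now apply Lemma~\ref{lem:sym}.
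\end{proof}

\subsection{Identifiability of \texorpdfstring{$\M_n(2,3)$}{Mn(2,3)}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(5)]
If $k$ is generic, then $N=a_2b_3\prod_{i=4}^n(s+a_i)$ is a nonzero polynomial. For $k^*\sim k$ and $i\ge4$, the number $-a_i^*$ is one of its finitely many roots. Now apply Lemma~\ref{lem:sym}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Comparison with~\cite{CMSTW}]\label{rem:compare}
The coefficients of $R$ are the forest sums $g_i$ of~\cite[Proposition~3.7]{CMSTW}. The formulas given there are expanded forms of~\eqref{eq:QRP} and of the identity $P(-a_2)=b_2Q(-a_2)$. The polynomial $h(z)$ that is factored in the proof of~\cite[Proposition~3.11]{CMSTW} is $\pm(P-N)(-z)$, and~\cite[Proposition~3.14]{CMSTW} uses the top two coefficients of $P-N=a_2R$. Here, Lemma~\ref{lem:io} replaces all the forest counts, and~\eqref{eq:finite} replaces the classification theorem of~\cite{BGMSS}. Criterion~\eqref{eq:12} and Lemma~\ref{lem:pf} replace the matrix inversion and the coefficient checks that follow it.
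\end{remark}

We now turn to ({\bf Q2}). The case $n\ge5$ of the next result is~\cite[Conjecture~3.18]{CMSTW}, and we are not aware of an earlier proof.

\begin{theorem}\label{thm:conj}
In $\M_n(2,3)$ with $n\ge3$, each of the parameters $k_{12}$, $k_{13}$, and $k_{21},k_{31},\dots,k_{n1}$ takes infinitely many values on the fiber of almost every $k$. In particular, these parameters are unidentifiable.
\end{theorem}

\begin{proof}
Let $k$ be generic with $P(0)\ne0$. Almost every $k$ qualifies, because $P(0)$ is a polynomial in $k$ that is positive when all coordinates are positive. Write $N=cW$, where $c:=a_2b_3\neq0$ and $W:=\prod_{i=4}^n(s+a_i)$. For real $t$, set
\begin{equation}\label{eq:w}
w~:=~\frac{t\,N(-t)}{N(-t)-P(-t)}~,\qquad\text{so that}\qquad w\,P(-t)~=~(w-t)\,N(-t)~.
\end{equation}
As polynomials in $t$, the numerator and denominator of $w$ have degrees $n-2$ and $n-1$. Hence $w$ is defined and nonzero for large $t$, and $w\to0$ as $t\to\infty$. So, for large $t$, the numbers
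\[
a_2^*:=w~,\qquad a_3^*:=t~,\qquad a_i^*:=a_i\quad(i\ge4)
\]
are distinct. By~\eqref{eq:F} and Lemma~\ref{lem:pf}, we obtain $P^*=P$ by choosing
\[
b_2^*=\frac{P(-w)}{(t-w)W(-w)}~,\quad
b_3^*=\frac{P(-t)}{(w-t)W(-t)}~,\quad
b_i^*=b_i\,\frac{(a_2-a_i)(a_3-a_i)}{(w-a_i)(t-a_i)}\quad(i\ge4)~.
\]
By~\eqref{eq:w}, we have $a_2^*b_3^*=N(-t)/W(-t)=c$. Therefore $N^*=N$, and $k^*\sim k$.

Now let $t\to\infty$. The parameters $a_3^*=t$ and $b_3^*=c/w$ are unbounded. The parameters $a_2^*$, $b_2^*$, and $b_4^*,\dots,b_n^*$ are eventually nonzero and tend to $0$; for $b_2^*$, this uses $P(0)\ne0$ and $W(0)\ne0$. So each of them takes infinitely many values.
\end{proof}

\begin{remark}[Positive parameters]
The vectors $k^*$ above may have negative coordinates, as Definition~\ref{def:iden} permits, but the ambiguity persists among positive vectors. Indeed, $N(-a_3)-P(-a_3)=a_3b_3W(-a_3)\ne0$, so $w=a_2$ at $t=a_3$. The construction is therefore valid for $t$ near $a_3$, and it gives $k^*=k$ at $t=a_3$. Each parameter in Theorem~\ref{thm:conj} is a nonconstant rational function of $t$, and so takes infinitely many values on every interval around $a_3$. If $k$ is positive and the interval is small, then $k^*$ is positive too.
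\end{remark}

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:main} and~\ref{thm:conj} establish every entry of Table~\ref{tab:summary}. The proofs also exhibit three sources of ambiguity in these models. Peripheral compartments with neither input nor output can be relabeled. In $\M_n(1,2)$, the factor $s+k_{12}$ can be traded for a real linear factor of $R$. In $\M_n(2,3)$, the parameters can move along a rational curve.

Clemens {\em et al.}\ ask what happens when leaks are added, and when the star is replaced by a path~\cite[\S4]{CMSTW}. We have not treated these cases. The row reduction in Lemma~\ref{lem:io} eliminates the leaves of the star, and on another tree it can be repeated, producing nested fractions in place of~\eqref{eq:F}. It would be interesting to know whether these lead to an equally short analysis of the individual parameters.

\end{document}
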